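# Collapse of the underdetermined Newton method for symmetric eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Newton method with Moore–Penrose inverse is investigated for the underdetermined equation $(A-\lambda I)u=0$, without damping and without a normalisation condition. The iterates are shown to converge to a root for every real square matrix and every start value. However, the vector part may collapse to $u=0$. For a fixed real symmetric matrix with at least two distinct eigenvalues, a fixed initial shift outside the spectrum, and a uniformly random starting vector of norm $r$, the probability of collapse is proved to be $\exp\big(-(\beta_A+o(1))\sqrt{\ln r}\,\big)$ as $r\to\infty$. Hence it tends to zero, but more slowly than any power of $r$. The constant $\beta_A$ is determined explicitly by ratios of neighbouring spectral gaps and always lies between $\sqrt{2\ln 3}$ and $\sqrt{3\ln 3}$. For almost every starting direction, the same law holds for the measure of the set of initial shifts between the extreme eigenvalues that lead to collapse.

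**Keywords** Underdetermined equations · Normal flow algorithm · Eigenvalue problems · Rayleigh quotient iteration · Large deviations

**Mathematics Subject Classification** 65F15 · 65H10 · 65H17 · 37N30

## 1 Introduction

The eigenpairs of a matrix $A\in\mathbb R^{n\times n}$ are roots of the function $F:\mathbb R^{n+1}\to\mathbb R^n$ given by

$$F(x)=F(\lambda,u)=(A-\lambda I)u. \tag{1}$$

A method for underdetermined systems can be applied to (1) directly, with no normalisation of $u$. Vater and Borzì [11, Sect. 6] test the Newton method and a Broyden method in this way. They fix $u_0$, vary $\lambda_0$, and observe that some runs end at a root with $u=0$. We call this outcome *collapse*.

We ask whether collapse of the Newton method is cured by taking a longer starting vector, and how long this vector has to be. The question is natural because, for large $\|u\|$, a Newton step is almost a step of Rayleigh quotient iteration, which finds an eigenpair of a symmetric matrix from almost every start. We prove that, for symmetric $A$ with at least two distinct eigenvalues and $\lambda_0$ outside the spectrum, a uniformly random vector of norm $r\to\infty$ collapses with probability

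$$\exp\Big(-(1+o(1))\sqrt{\big(2+\tfrac{\ln 3}{\ln\kappa}\big)\ln 3\,\ln r}\,\Big).$$

Here $\kappa\in[3,\infty]$ is an explicit function of the spectral gaps. Thus a failure probability $\epsilon$ requires a norm $\exp(\Theta(\ln^2(1/\epsilon)))$, however well the eigenvalues are separated. We also prove that collapse is the only way in which the method can fail, for any real square matrix. All results refer to the undamped method in exact arithmetic.

The Newton method with generalised inverse goes back to Ben-Israel [3]. The local and semi-local theorems for this method and its variants in [9, 11, 12] give conditions for convergence to some root, which for (1) may be a trivial one. With a normalisation condition added, the relation between the Newton method and inverse iteration is classical [8]. A different unnormalised Newton scheme, which is applied to the gradient of a functional, is studied in [5].

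The closest global results concern Rayleigh quotient iteration. For symmetric matrices, Parlett and Kahan [6, 7] show that it approaches either an eigenvector or the bisectors of two eigenvectors. Batterson and Smillie [1] prove that the second alternative has measure zero, whereas for nonsymmetric matrices the iteration can fail on open sets [2]. For the gradient flow of the eigenvalue residual, Shen [10] determines the local volume of trajectories that stay near a bisector for a given time. None of these iterations has a length that can be lost. In our problem, the loss of length is a product over the whole orbit, and its logarithm can be quadratic in the time spent near a bisector. Our main task is a sharp large deviation estimate for this product, which allows for orbits that visit several bisectors and for spectra with symmetries.

Sect. 2 contains the global convergence result. In Sect. 3, we compare the Newton method with Rayleigh quotient iteration. The law of collapse is proved in Sect. 4 and is specialised to the test matrices of [11] in Sect. 5. Two technical proofs are given in the appendices, after the conclusion.

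## 2 Problem setting and characterisation of the limit

Let $\|\cdot\|$ be the Euclidean norm and $\sigma$ the spectrum of $A$. We consider the iterates $x_k=(\lambda_k,u_k)$ defined by

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad F'(\lambda,u)=(-u,\;A-\lambda I). \tag{2}$$

We say that $x_0$ *collapses* if $u_k\to0$.

Denote one step by $(\lambda,u)\mapsto(\lambda^+,u^+)$, and let $\delta=\lambda^+-\lambda$. Since $F(x)=F'(x)(0,u)$, the vector $(\delta,u^+)$ is the orthogonal projection of $(0,u)$ onto $\ker F'(x)$. Hence

$$(A-\lambda I)u^+=\delta u,\qquad \|u\|^2=\|u^+\|^2+\|u^+-u\|^2+2\delta^2. \tag{3}$$

For $\lambda\notin\sigma$, this kernel is spanned by $(1,w)$ with $w=(A-\lambda I)^{-1}u$, and we have

$$\delta=\frac{u^\top w}{1+\|w\|^2},\qquad u^+=\delta w. \tag{4}$$

**Theorem 1** *For every $A\in\mathbb R^{n\times n}$ and every $x_0\in\mathbb R^{n+1}$, the sequence (2) converges to a root of $F$. Thus, either $x_0$ collapses or the limit is an eigenpair.*

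**Proof** By (3), the norms $\|u_k\|$ are nonincreasing and $x_{k+1}-x_k\to0$. Let $\epsilon>0$. For the indices with $\operatorname{dist}(\lambda_k,\sigma)\ge\epsilon$, the vectors $w$ in (4) are bounded by some $R$. For these indices, we have $\|u_{k+1}\|\le\frac{R^2}{1+R^2}\|u_k\|$ and

$$|\lambda_{k+1}-\lambda_k|\le\|u_k\|\le(1+R^2)\big(\|u_k\|-\|u_{k+1}\|\big).$$

Therefore, these steps have finite total length. As all steps tend to zero, $(\lambda_k)$ can neither tend to $\pm\infty$ nor cross a nondegenerate compact interval free of eigenvalues infinitely often. Hence $\lambda_k\to\lambda^*\in\mathbb R$.

Further, $F(x_k)=-F'(x_k)(x_{k+1}-x_k)\to0$. Thus, all limit points of $(u_k)$ belong to $\ker(A-\lambda^*I)$, and they have the same norm. If $\delta=0$ in some step, this step ends at a root by (3). Otherwise, (3) shows that the Krylov spaces $\operatorname{span}\{A^iu_k:i\ge0\}$ increase with $k$, so they are eventually constant. A Krylov space meets $\ker(A-\lambda^*I)$ in a space of dimension at most one. Hence there are at most two limit points, and $u_{k+1}-u_k\to0$ gives convergence. □

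From now on, we make the following assumption.

**Assumption 1** The matrix $A$ is real and symmetric, and its distinct eigenvalues are $\mu_1<\dots<\mu_d$ with $d\ge2$.

Let $P_i$ be the orthogonal projection onto the eigenspace of $\mu_i$. We write $g_j=\mu_{j+1}-\mu_j$ and $g=\min_jg_j$. The next lemma gives one sufficient condition for each outcome.

**Lemma 1** *(i) If $\|u_0\|\le\operatorname{dist}(\lambda_0,\sigma)$, then $x_0$ collapses.*

*(ii) If $\|u_0\|\ge g$ and $\|F(x_0)\|\le\frac g8\|u_0\|$, then $x_0$ does not collapse.*

**Proof** (i) Let $0<\|u\|\le\operatorname{dist}(\lambda,\sigma)$. Then $\|w\|\le1$, so (4) gives $\|u^+\|\le\|u\|/2$ and $|\delta|+\|u^+\|\le\|u\|$. The second inequality shows that the hypothesis is preserved.

(ii) Let $\mu_j$ be the eigenvalue nearest to $\lambda_0$. Define $\epsilon=\mu_j-\lambda$, $u_\perp=u-P_ju$ and $\alpha=\max\{|\epsilon|,\|u_\perp\|\}/\|P_ju\|$. Initially, $|\epsilon|\le g/8$ and $\|u_\perp\|\le\|u\|/7$, so $\alpha\le1/6$. If $\epsilon=0$, the next iterate is the eigenpair $(\mu_j,P_ju)$. Otherwise, by (4),

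$$|\epsilon^+|=\frac{\big|\epsilon+\sum_{i\ne j}\|P_iu\|^2\frac{\mu_j-\mu_i}{(\mu_i-\lambda)^2}\big|}{1+\|w\|^2}\le\frac{\epsilon^2}{\|P_ju\|^2}\Big(|\epsilon|+\frac2g\|u_\perp\|^2\Big)\le2\alpha^2|\epsilon|.$$

Since $P_ju^+=(1-\epsilon^+/\epsilon)P_ju$, we obtain $\|P_ju^+\|\ge(1-2\alpha^2)\|P_ju\|$. The ratio $\|u_\perp\|/\|P_ju\|$ decreases by a factor of at least $7$, and hence $\alpha^+\le\alpha/7$. By induction, $\|P_ju_k\|$ is bounded away from zero. □

## 3 The Newton method and Rayleigh quotient iteration

For $u\ne0$, define the weights $p_i(u)=\|P_iu\|^2/\|u\|^2$. Let $\Delta$ be the open simplex of positive probability vectors in $\mathbb R^d$. For $p\in\Delta$ and $\tau\notin\sigma$, let

$$\bar\mu(p)=\sum_ip_i\mu_i,\qquad \rho(\tau,p)=\Big(\sum_i\frac{p_i}{(\mu_i-\tau)^2}\Big)^{-1/2},\qquad \Phi(\tau,p)_i=\frac{\rho(\tau,p)^2\,p_i}{(\mu_i-\tau)^2}. \tag{5}$$

With $p=p(u)$ and $\rho=\rho(\lambda,p)$, the step (4) reads

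$$p^+=\Phi(\lambda,p),\quad \lambda^+=\lambda+\eta\,(\bar\mu(p^+)-\lambda),\quad \|u^+\|=\frac{|\lambda^+-\lambda|}{\rho}\|u\|,\quad \eta=\frac{\|u\|^2}{\|u\|^2+\rho^2}. \tag{6}$$

Let $u_0=r\omega$ with $\|\omega\|=1$ and $p(\omega)\in\Delta$. Replacing $\eta$ by $1$ gives Rayleigh quotient iteration,

$$\tau_0=\lambda_0,\quad p^0=p(\omega),\qquad p^{k+1}=\Phi(\tau_k,p^k),\quad \tau_{k+1}=\bar\mu(p^{k+1}). \tag{7}$$

We call (7) the *orbit* of $(\lambda_0,\omega)$. It does not depend on $r$. For $k\ge1$, we have $p^{k+1}=T(p^k)$ with $T(p)=\Phi(\bar\mu(p),p)$. If $\tau_k=\mu_l$, the orbit moves to the $l$-th vertex of the simplex and stays there. With this convention, $T$ is continuous on the union of $\Delta$ and the vertices.

Fix a compact interval $J$ of length $D$ that contains $\sigma$ and $\lambda_0$. Constants $C$ depend only on $A$ and $J$, unless indicated otherwise. Along an orbit, we use the notation

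$$\rho_k=\rho(\tau_k,p^k),\quad \zeta_k=\operatorname{dist}(\tau_k,\sigma),\quad v_k^2=\sum_ip^k_i(\mu_i-\tau_k)^2,\quad c_k=\frac{|\tau_{k+1}-\tau_k|}{\rho_k},\quad L_k=\sum_{i<k}\ln\frac1{c_i}.$$

Expanding the squares gives the monotonicity of the residuals [6] in the form

$$v_{k+1}^2+(\tau_{k+1}-\tau_k)^2=\rho_k^2=v_k^2-\sum_ip_i^k\Big(\mu_i-\tau_k-\frac{\rho_k^2}{\mu_i-\tau_k}\Big)^2. \tag{8}$$

In particular, $c_k\le1$. We also have $\zeta_k\le\rho_k\le D$.

Let $K$ be the first index with $v_K<g/16$, so that $\rho_k\ge g/16$ for $k\le K-2$. With $s_l(k)=-\ln p_l^k$ and $\Sigma=\sum_ls_l(0)$, it holds

$$s_l(k+1)-s_l(k)=2\ln\frac{|\mu_l-\tau_k|}{\rho_k}\le C,\qquad k\le K-2. \tag{9}$$

Summing over $k$ and $l$ and using $s_l\ge0$, we obtain

$$\sum_{k\le K-2}\ln\frac D{\zeta_k}\le\frac\Sigma2+CK. \tag{10}$$

Let $\operatorname{vol}$ be the Lebesgue measure on $\Delta$ in the coordinates $\ln(p_i/p_d)$, $i<d$. Its density in the ordinary coordinates is $1/\prod_ip_i$. Let $\mathbb P$ refer to a direction $\omega$ that is uniformly distributed on the unit sphere. To our knowledge, the idea that Rayleigh quotient iteration expands a volume is due to Batterson and Smillie [1]. We include a proof of the form that we need.

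**Lemma 2** *For $\lambda_0\notin\sigma$, $k\ge0$, $s\ge0$ and every Borel set $E\subseteq\Delta$, it holds*

$$\mathbb P(p^k\in E,\ \Sigma\ge s)\le C\,3^{-k}e^{-s/2}\operatorname{vol}(E). \tag{11}$$

**Proof** Consider $T$ on the set where $\bar\mu(p)\notin\sigma$. If $p'=T(p)$, then $\tau=\bar\mu(p)$ solves $\sum_ip_i'(\mu_i-\tau)^3=0$. The left-hand side is strictly decreasing in $\tau$, so $T$ is injective.

Write $p_i=e^{z_i}/\sum_le^{z_l}$. Then $T$ is induced by $z_i\mapsto z_i-2\ln|\mu_i-\bar\mu|$. The derivative of this map is the identity plus the rank-one matrix with entries $2p_l(\mu_l-\bar\mu)/(\mu_i-\bar\mu)$. That matrix has trace $2$ and annihilates $(1,\dots,1)^\top$. Hence $T$ multiplies $\operatorname{vol}$ by exactly $3$.

The first step $p^0\mapsto p^1$ is a translation in logarithmic coordinates. Finally, $p^0$ has a Dirichlet distribution, whose density with respect to $\operatorname{vol}$ is $C\prod_ip_i^{(\operatorname{rank}P_i)/2}\le Ce^{-\Sigma/2}$. □

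For $i<j$, the *saddle* $q_{ij}$ is the probability vector with weights $\frac12$ at $i$ and $j$. It represents the bisectors of two eigenvectors. Its interval is $[\mu_i,\mu_j]$, with midpoint $m_{ij}$ and half-length $h_{ij}$. An index $1\le k\le K-2$ is called *$\theta$-near* to $q_{ij}$ if $\|p^k-q_{ij}\|+|\rho_k-h_{ij}|\le\theta$. For $i\le j$ and $\theta_0=g/(4dD)$, let

$$U_{ij}=\{p\in\overline\Delta:\ p_l<\theta_0p_i\text{ for }l<i,\ \ p_l<\theta_0p_j\text{ for }l>j\}.$$

**Lemma 3** *(i) For each $\theta>0$, there is $C_\theta$ such that, on every orbit, all but $C_\theta$ indices $k<K$ are $\theta$-near to a saddle.*

*(ii) If $p^k\in U_{ij}$ for some $k\ge1$, then $\tau_k$ and all later shifts belong to $[\mu_i-g/4,\mu_j+g/4]$. For small $\theta$, the intervals of the saddles at successive $\theta$-near indices are nested and nonincreasing.*

**Proof** (i) Let $\theta'>0$. By (8), all but $D^2/\theta'+2$ indices $k<K$ satisfy $1\le k\le K-2$ and $v_k^2-\rho_k^2\le\theta'$. Since $|x-\rho^2/x|\ge\big||x|-\rho\big|$, the function $\sum_ip_i(|\mu_i-\bar\mu(p)|-\rho)^2$ is at most $\theta'$ at $(p^k,\rho_k)$. On the compact set $\overline\Delta\times[g/16,D]$, this function vanishes only at the points $(q_{ij},h_{ij})$. The claim follows by taking $\theta'$ small.

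(ii) On $U_{ij}$, the mean $\bar\mu$ lies in the stated interval. It is therefore closer to $\mu_i$ than to any $\mu_l$ with $l<i$, so $p_l/p_i$ decreases. The same holds for $p_l/p_j$ with $l>j$. Thus, the orbit stays in $U_{ij}$ unless a shift equals an eigenvalue, after which the shifts are constant. For small $\theta$, the $\theta$-neighbourhood of $q_{ij}$ lies in $U_{ij}$, where all weights with $l<i$ or $l>j$ are below $1/8$. This gives the nesting. □

Let $N=\lceil\sqrt{\ln r}\,\rceil$. We call an orbit *regular* if

$$K\le3N,\qquad \Sigma\le8N,\qquad \zeta_k\ge e^{-C_1N}\ \text{ and }\ c_k\ge e^{-C_1N}\quad\text{for all }k<K.$$

**Lemma 4** *The constant $C_1\ge2$ can be chosen such that, for all $\lambda_0\in J$ with $\zeta_0\ge e^{-2N}$, the orbit is regular with probability at least $1-Ce^{-2N}$.*

**Proof** The expectation of $e^{\Sigma/4}$ is finite, so $\mathbb P(\Sigma>8N)\le Ce^{-2N}$. If $\Sigma\le8N$, $k<K$ and $k\le3N$, then (9) places $p^k$ in

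$$Q=\{p\in\Delta:\min_ip_i\ge e^{-C_2N}\},\qquad \operatorname{vol}(Q)\le CN^{d-1},$$

for a suitable constant $C_2$. Thus, (11) gives $\mathbb P(K>3N,\ \Sigma\le8N)\le CN^{d-1}3^{-3N}$.

Let $\Pi(\tau,p)=\sum_ip_i\prod_{l\ne i}(\mu_l-\tau)$. Since $\rho_k\ge\zeta_k$, we have

$$c_k=\rho_k\Big|\sum_i\frac{p_i^k}{\mu_i-\tau_k}\Big|\ge D^{1-d}\,|\Pi(\tau_k,p^k)|.$$

Each of the polynomials $\Pi(\lambda_0,p)$, $\Pi(\bar\mu(p),p)$ and $\bar\mu(p)-\mu_l$ has degree at most $d$ and modulus at least $1/C$ at some vertex. By the Remez inequality [4], such a polynomial has modulus at most $\epsilon$ only on a subset of $\Delta$ of ordinary measure at most $C\epsilon^{1/d}$. The part of this subset in $Q$ has $\operatorname{vol}\le Ce^{dC_2N}\epsilon^{1/d}$. We take $\epsilon=Ce^{-C_1N}$ with $C_1$ large, apply (11), and sum over $k\le3N$. □

**Lemma 5** *Let $r$ be large, let the orbit be regular, and let $k_*\le\infty$ be the first index with $\|u_{k_*}\|<\exp(N^{3/2})$. Then, for $k\le\min\{K,k_*\}$, it holds*

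$$E_k:=|\lambda_k-\tau_k|+\max_i\Big|\ln\frac{p_i(u_k)}{p_i^k}\Big|\le e^{-N^{3/2}},\qquad \big|\ln\|u_k\|-\ln r+L_k\big|\le1. \tag{12}$$

*Moreover, if $(\lambda_0,r\omega)$ collapses, then*

$$L_K\ge\ln r-N^{3/2}-1=(1-o(1))N^2. \tag{13}$$

**Proof** We have $E_0=0$ and argue by induction. Let $k<\min\{K,k_*\}$. Since $E_k\le\zeta_k/2$, the numbers $|\mu_i-\lambda_k|$ and $|\mu_i-\tau_k|$ agree up to factors $\exp(O(E_k/\zeta_k))$. By (5), so do the two values of $\rho$ and the new weights. With $1-\eta\le D^2/\|u_k\|^2$, we obtain

$$E_{k+1}\le\frac{CD}{\zeta_k}E_k+Ce^{-2N^{3/2}}.$$

By (10) and regularity, the product of the factors $CD/\zeta_k\ge1$ over $k<K$ is $e^{O(N)}$. This proves the first bound in (12). Since $|\tau_{k+1}-\tau_k|\ge c_k\zeta_k\ge e^{-2C_1N}$, (6) now gives $\|u_{k+1}\|/\|u_k\|=c_k(1+O(e^{-N}))$. This proves the second bound.

If $k_*>K$, then $x_K$ satisfies the hypothesis of Lemma 1(ii). Hence collapse implies $k_*\le K$, and (13) follows from (12) and $L_K\ge L_{k_*}$. □

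**Case of two eigenvalues** For $d=2$, the map $T$ triples $\psi=\ln(p_2/p_1)$. With probability of order $3^{-M}$, the orbit has $|\psi|\le3^{-M}$ after the first step. Then $c_k=O(3^{k-M})$ for $1\le k\le M$, and $L_M\ge\frac12M^2\ln3-O(M)$. Equating this loss with $\ln r$ suggests a collapse probability of $\exp(-\sqrt{2\ln3\,\ln r}\,)$. The next section proves the corresponding law for every $d$.

## 4 The probability of collapse

With the convention $g_0=g_d=\infty$, we define

$$\kappa=1+2\max_{1\le j<d}\frac{\min\{g_{j-1},g_{j+1}\}}{g_j},\qquad a=2\ln\kappa,\qquad b=\ln3,\qquad \beta_A=\sqrt{2b\Big(1+\frac ba\Big)}. \tag{14}$$

The smallest gap shows that $\kappa\ge3$, that is, $a\ge2b$. In particular, $\beta_A<2$. For $d=2$, we have $a=\infty$ and $b/a=0$.

**Theorem 2** *Let Assumption 1 hold. As $r\to\infty$, each of the following quantities is equal to*

$$\exp\Big(-(\beta_A+o(1))\sqrt{\ln r}\,\Big): \tag{15}$$

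*(i) for every fixed $\lambda_0\notin\sigma$, the probability that $(\lambda_0,r\omega)$ collapses, where $\omega$ is uniformly distributed on the unit sphere;*

*(ii) for almost every fixed unit vector $\omega$, the Lebesgue measure of the set of $\lambda_0\in[\mu_1,\mu_d]$ for which $(\lambda_0,r\omega)$ collapses.*

We prepare the proof with five lemmas, of which the first three concern the upper bound. The loss of length is large when the weights are almost symmetric about the midpoint $m$ of a saddle. Write $p[\mu_i]=p_i$, and $p[x]=0$ for $x\notin\sigma$. We measure the asymmetry by

$$S_m(p)=\sum_{\xi>0}\xi\,\big|p[m+\xi]-p[m-\xi]\big|\ \ge\ |\bar\mu(p)-m|.$$

The following lemma is proved in Appendix A.

**Lemma 6** *For every integer $B\ge d$, there are $\gamma_B,C_B>0$ with the following property. On every orbit with $K<\infty$, all but $dK/B+C_B$ indices $1\le k<K$ satisfy $|\tau_{k+1}-\tau_k|\ge\gamma_BS_m(p^k)$ for some midpoint $m=m_{ij}$.*

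Let $\mathcal M$ be the set of those midpoints $m_{ij}$ that are not eigenvalues. For a large constant $y_*>0$, define

$$\ell_k=\max\Big\{y_*,\ \max_{m\in\mathcal M}\ln\frac1{S_m(p^k)}\Big\}.$$

Let $\theta=\theta(N)\to0$ so slowly that $C_\theta=o(N)$, and let $\mathcal N$ be the set of $\theta$-near indices. All error terms below are uniform over regular orbits.

For an index covered by Lemma 6, we have $\ln(1/c_k)\le C_B'+\ell_k+\ln(D/\zeta_k)$, because $S_m(p^k)\ge\zeta_k$ if $m\in\sigma$. Every other index contributes at most $C_1N$ to $L_K$. As $B$ is arbitrary, (10) shows that regular orbits satisfy

$$L_K\le\sum_{k\in\mathcal N}\ell_k+o(N^2). \tag{16}$$

**Lemma 7** *On regular orbits, the following statements hold.*

*(i) If $1\le k\le K-2$ and $\ell_k,\ell_{k+1}>y_*$, then both maxima are attained at the same, unique $m\in\mathcal M$.*

*(ii) For $1\le k'<k''<K$, it holds $\ell_{k'}-\ell_{k''}\le2b(k''-k')+\Sigma+o(N)$.*

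*(iii) If $d\ge3$ and $k\in\mathcal N$ is near to $q_{ij}$, then $s_l(k)\le\Sigma+ak+o(N)$ for some $l\notin\{i,j\}$.*

**Proof** Suppose that $\ell_k>y_*$ is attained at $m$. Let $e=\tau_k-m$ and $\xi_0=\operatorname{dist}(m,\sigma)$. Then $|e|\le S_m(p^k)\le\xi_0/2$ if $y_*$ is large. By (5),

$$(1\mp e/\xi)^2\,p^{k+1}[m\pm\xi]=\rho_k^2\,\xi^{-2}\,p^k[m\pm\xi].$$

Using $|1-(1\mp e/\xi)^2|\le3|e|/\xi$ for $\xi\ge\xi_0$, we obtain

$$S_m(p^{k+1})\le\big(\rho_k^2/\xi_0^2+3\big)S_m(p^k).$$

Thus, both $\tau_k$ and $\tau_{k+1}$ lie within $C\exp(-y_*)$ of $m$, which proves (i) for large $y_*$.

Let $G_k=\rho_k^2/\zeta_k^2\ge1$. Since $\zeta_k\le2\xi_0$, the factor above is at most $9G_k$. Hence $\ell_k-\ell_{k+1}\le2b+\ln G_k$, which is trivially true also for $\ell_k=y_*$. By (9), $\ln G_k=\max_l\,(s_l(k)-s_l(k+1))$. For (ii), it therefore suffices to show that the decreases of each $s_l$ over $k\le K-2$ sum to at most $s_l(0)+o(N)$.

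Let $k_l$ be the first index in $\mathcal N$ whose saddle interval does not contain $\mu_l$, or $k_l=K-1$ if there is none. Before $k_l$, the increments (9) are at most $C\theta$ on $\mathcal N$, and at most $C$ at the $o(N)$ other indices. As $s_l\ge0$, the decreases before $k_l$ sum to at most $s_l(0)+o(N)$. From $k_l$ on, Lemma 3(ii) shows that $s_l$ increases at the indices in $\mathcal N$ and that $|\mu_l-\tau_k|\ge3g/4$. Hence the remaining decreases sum to $o(N)$.

For (iii), choose $i<l<j$ if possible, and otherwise let $\mu_l$ be the eigenvalue outside $[\mu_i,\mu_j]$ that is nearest to this interval. In both cases, $1+\operatorname{dist}(\mu_l,[\mu_i,\mu_j])/h_{ij}\le\kappa$. An earlier saddle interval contains $[\mu_i,\mu_j]$, so its midpoint $m'$ and half-length $h'$ satisfy $|\mu_l-m'|/h'\le\kappa$. Thus, the increments (9) at earlier indices in $\mathcal N$ are at most $a+C\theta$, and the other increments sum to at most $o(N)$. □

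For a pair $\pi=\{i,j\}$, let $\chi_\pi(p)=\max\{0,-\ln|\ln(p_i/p_j)|\}$. This number is large when the two weights nearly agree. For $0<\beta<2$, we call a regular orbit *$\beta$-typical* if

$$bk+\frac\Sigma2+\sum_{\pi\in\mathcal P}\chi_\pi(p^k)\le\beta N \tag{17}$$

for all $k<K$ and all sets $\mathcal P$ of at most two pairs.

Distinct pairs give linearly independent linear forms $\ln(p_i/p_j)$ in logarithmic coordinates. Hence the conditions $\chi_\pi\ge n_\pi$, $\pi\in\mathcal P$, define a subset of $Q$ with $\operatorname{vol}\le CN^{d-1}\exp(-\sum_\pi n_\pi)$. We apply (11) and sum over $\mathcal P$, $k$, $\lfloor\Sigma\rfloor$ and $n_\pi=\lfloor\min\{\chi_\pi,2N\}\rfloor$. For $\lambda_0\in J\setminus\sigma$, this gives

$$\mathbb P(\text{the orbit is regular but not }\beta\text{-typical})\le CN^{d+3}e^{-\beta N}. \tag{18}$$

**Lemma 8** *On $\beta$-typical orbits, it holds $L_K\le(\beta^2/\beta_A^2+o(1))N^2$.*

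**Proof** For $y>y_*$, let $W(y)$ be the number of $k\in\mathcal N$ with $\ell_k\ge y$. We claim that $W(y)>0$ implies

$$bW(y)+\Big(1+\frac ba\Big)y\le\beta N+o(N), \tag{19}$$

uniformly in $y$. The lemma then follows from (16), since

$$\sum_{k\in\mathcal N}\ell_k\le y_*K+\int_{y_*}^\infty W(y)\,dy\le\frac{\beta^2N^2}{2b(1+b/a)}+o(N^2).$$

Let $k_1\le k_2$ be the first and last index counted by $W(y)$, and let $\pi_1,\pi_2$ be the pairs of their saddles. For large $y_*$ and $N$, the maximum defining $\ell_{k_i}$ is attained at the midpoint of the respective saddle. Hence $\chi_{\pi_i}(p^{k_i})\ge y-C$ for $i=1,2$. For $d=2$, (19) now follows from (17) and $W(y)\le k_2$.

Let $d\ge3$. Let $V=k_2-W(y)\ge k_1-1$ be the number of indices in $[1,k_2]$ that are not counted, and let $\Gamma=\max_{\pi\ne\pi_2}\chi_\pi(p^{k_2})$. By (17),

$$bW(y)+y+\Big(bV+\frac\Sigma2+\Gamma\Big)\le\beta N+C.$$

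Since $b/a\le1/2$, it suffices to prove

$$y-aV-\Sigma\le\Gamma+o(N). \tag{20}$$

Let $y_0=\min\{y,\ell_{k_1},\ell_{k_1+1},\dots,\ell_{k_2}\}$. If $y_0<y$, choose $k''\in[k_1,k_2]$ with $\ell_{k''}=y_0$, and let $k'$ be the last earlier index with $\ell_{k'}\ge y$. Then $k''-k'\le V$. By Lemma 7(ii) and $2b\le a$, we have in all cases

$$y-aV-\Sigma\le y_0+o(N). \tag{21}$$

If $y_0=y_*$, this proves (20).

Otherwise, Lemma 7(i) gives a single $m\in\mathcal M$ with $|\tau_k-m|\le\exp(-y_0)$ for $k_1\le k\le k_2$. For a pair $\pi$ whose eigenvalues are symmetric about $m$, each of these steps changes the logarithm of the ratio of the two weights by at most $C\exp(-y_0)$. Therefore,

$$\chi_\pi(p^{k_2})\ge\min\{\chi_\pi(p^{k_1}),y_0\}-O(\ln N). \tag{22}$$

If $\pi_1\ne\pi_2$, then (21) and (22) with $\pi=\pi_1$ give (20).

If $\pi_1=\pi_2$, take $l\notin\pi_2$ from Lemma 7(iii) at the index $k_1$, so that $s_l(k_1)\le\Sigma+aV+o(N)$. Since $\mu_l\ne m$ and $S_m(p^{k_1})\le\exp(-y)$, we have

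$$\Big|\frac{p^{k_1}[2m-\mu_l]}{p_l^{k_1}}-1\Big|\le C\exp\big(s_l(k_1)-y\big).$$

If the right-hand side is at least $1/2$, then $y\le s_l(k_1)+C$ and (20) holds. Otherwise, $2m-\mu_l$ is an eigenvalue $\mu_{l'}$, and the pair $\pi=\{l,l'\}\ne\pi_2$ satisfies $\chi_\pi(p^{k_1})\ge y-aV-\Sigma-o(N)$. Again, (21) and (22) give (20). □

For the lower bound, let $j$ attain the maximum in (14), and write $q$, $m$, $h$ for $q_{j,j+1}$, $m_{j,j+1}$, $h_{j,j+1}$. Given $\varepsilon\in(0,1)$ and $M\in\mathbb N$, we call an orbit *slow* if $v_M\ge g/16$ and

$$\|p^k-q\|\le\exp(\varepsilon M-\phi(k)),\qquad \phi(k)=\min\{ak,\,b(M-k)\},\qquad 1\le k\le M. \tag{23}$$

The following lemma is proved in Appendix B.

**Lemma 9** *Let $p^1(t)$, $t\in[0,1]$, be a $C^1$ curve in $\Delta$ from a point of $U_{jj}$ to a point of $U_{j+1,j+1}$, and let $\varepsilon\in(0,1)$. For all large $M$, there is an interval of parameters $t$ of length $e^{-(b+\varepsilon)M}$ on which the orbit through $p^1(t)$ is slow.*

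**Lemma 10** *Let $\beta_A<\beta<2$, let $\varepsilon>0$ be sufficiently small, and let $M=\lfloor\beta N/(b+2\varepsilon)\rfloor$. For all large $r$, every start value $(\lambda_0,r\omega)$ whose orbit is regular and slow collapses.*

**Proof** We have $K>M$, and (23) gives $c_k\le C\exp(\varepsilon M-\phi(k))$ for $1\le k<M$. Further, $\sum_{k=1}^M\phi(k)=(bM/\beta_A)^2+O(M)$. With $M'=\lfloor(1-2\varepsilon)M\rfloor$, small $\varepsilon$ and large $r$, we obtain

$$L_{M'}\ge(b^2/\beta_A^2-C\varepsilon)M^2>N^2\ge\ln r.$$

Hence $k_*\le M'$ by (12). Since $L_{k_*}\le C_1Nk_*$, (12) also gives $k_*\ge N/(2C_1)$. For small $\varepsilon$, it follows that $\phi(k_*)\ge2\varepsilon M$. By (12) and (23), the Newton state $(\lambda_{k_*},p(u_{k_*}))$ lies within $Ce^{-\varepsilon M}$ of $(m,q)$.

From here on, we follow the Newton method itself. For fixed $\eta\in[0,1]$, the map $(\lambda,p)\mapsto(\lambda^+,p^+)$ in (6) fixes $(m,q)$. Near this point, it has a Lipschitz constant $\Lambda\ge2$ that is independent of $\eta$. Unless $u$ becomes zero, the state therefore stays within $e^{-\varepsilon M/2}$ of $(m,q)$ for $\lfloor\varepsilon M/(3\ln\Lambda)\rfloor$ further steps.

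Each of these steps multiplies $\|u\|$ by at most $Ce^{-\varepsilon M/2}$. Together, they reduce $\ln\|u\|$ by a positive multiple of $N^2$, starting from a value below $N^{3/2}$. We arrive at $\|u\|\le h/2\le\operatorname{dist}(\lambda,\sigma)$, and Lemma 1(i) applies. □

**Proof of Theorem 2** (i) Let $\beta<\beta_A$. By (13) and Lemma 8, no start value with a $\beta$-typical orbit collapses if $r$ is large. By Lemma 4 and (18), the probability of collapse is at most $e^{-(\beta-o(1))N}$.

Now let $\beta_A<\beta<2$, and choose $\varepsilon$ and $M$ as in Lemma 10. The vector $p^1$ has a positive continuous density on $\Delta$. Take a compact cylinder in $\Delta$ that consists of parallel segments from $U_{jj}$ to $U_{j+1,j+1}$. By Lemma 9 and Fatou's lemma, the orbit is slow with probability at least a positive multiple of $e^{-(b+\varepsilon)M}$. For large $N$, this exceeds $2e^{-\beta N}$. Lemmas 4 and 10 show that the probability of collapse is at least $e^{-\beta N}$. Letting $\beta\to\beta_A$ from both sides proves (i).

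(ii) Take $J=[\mu_1,\mu_d]$. Being regular or typical depends on $r$ only through the integer $N$. By Fubini's theorem and Lemma 4, the set of $\lambda_0\in J$ whose orbit is not regular has expected measure $O(e^{-2N})$. By (18), the set of those whose orbit is regular but not $\beta$-typical has expected measure $O(N^{d+3}e^{-\beta N})$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\omega$ satisfies these bounds with an additional factor $N^2$, for every rational $\beta\in(0,2)$ and all large $N$.

The upper bound now follows as in (i). For the lower bound, notice that $p^1=\Phi(\lambda_0,p(\omega))$ tends to the vertices $j$ and $j+1$ as $\lambda_0$ tends to $\mu_j$ and $\mu_{j+1}$, respectively. We apply Lemma 9 to this curve on a suitable compact subinterval of $(\mu_j,\mu_{j+1})$ and conclude with Lemma 10. □

The following statement is immediate from (14) and (15).

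**Corollary 1** *Let Assumption 1 hold and let $\lambda_0\notin\sigma$. Let $r(\epsilon)$ be the supremum of the norms $r$ for which the probability of collapse exceeds $\epsilon$. Then, as $\epsilon\to0$,*

$$\ln r(\epsilon)=\frac{1+o(1)}{\beta_A^2}\,\ln^2\frac1\epsilon,\qquad\text{where}\quad 2\ln3\le\beta_A^2\le3\ln3.$$

*The lower value of $\beta_A^2$ is attained exactly for $d=2$. The upper value is attained, in particular, for $d\ge3$ equally spaced eigenvalues.*

**Remark 1** By (4), the iteration commutes with the scaling $(A,\lambda,u)\mapsto(sA,s\lambda,su)$, $s>0$. Hence Theorem 2 also describes unit starting vectors for the matrix $A/r$ and the shift $\lambda_0/r$.

## 5 Application to two test matrices

We specialise the results to the two matrices of order $10$ that are used in [11]. The experiments there have $r=1$ and $r=\sqrt{10}$. Theorem 2 describes what happens when $r$ is increased, and it is not a prediction for these small norms.

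The first matrix is the one-dimensional Poisson matrix, with $\mu_j=4\sin^2(j\pi/22)$. The maximum in (14) is attained at the two outermost gaps, which gives $\kappa\approx4.153$ and $\beta_A\approx1.745$ for random directions. The constant starting vector of [11] is not such a direction, since it is orthogonal to the five eigenvectors with even index. By (3) and (4), the iterates remain orthogonal to them. This explains why the Newton method finds only five eigenvalues in that experiment.

The second matrix has the eigenvalues $1,\dots,10$ and random eigenvectors. Here $\kappa=3$ and $\beta_A=\sqrt{3\ln3}\approx1.815$. If the eigenvector matrix is Haar distributed, then Theorem 2(ii) applies almost surely to the direction of the constant vector. The shifts in $[1,10]$ that lead to collapse then form a set of measure $\exp(-(1+o(1))\sqrt{3\ln3\,\ln r}\,)$.

**Remark 2** Our theorems do not cover the Broyden method of [11]. If it is started with $B_0=F'(x_0)$ and $\lambda_0\notin\sigma$, its iterates stay in $x_0+\mathcal R(B_0^\top)$; see [12] and [11, Appendix B]. This set is the hyperplane $\lambda-\lambda_0+w_0^\top(u-u_0)=0$ with $w_0=(A-\lambda_0I)^{-1}u_0$. Hence the only trivial root that this method can reach has $\lambda=\lambda_0+u_0^\top(A-\lambda_0I)^{-1}u_0$.

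## 6 Conclusion

The undamped Newton method for the unnormalised eigenvalue equation was shown to converge from every start value for every real square matrix. For symmetric matrices with at least two distinct eigenvalues, the logarithmic asymptotics of the probability of collapse were determined, including the constant. Long starting vectors make collapse unlikely, but the required length grows faster than any power of the inverse failure probability. The corresponding laws for damped methods and for the Broyden method remain open, as does the dependence of the error term on the dimension.

## A Cancellation in the increments of the shifts

**Proof of Lemma 6** In this proof, constants may depend on $B$. Suppose that the indices $k-B,\dots,k$ are all $\theta$-near to the same saddle, with midpoint $m$ and half-length $h$. We show that, for suitable $\theta$ and $\gamma_B$, the asserted inequality fails for at most $d$ of the indices $k-B,\dots,k-1$. This suffices: if the indices below $K$ are divided into blocks of length $B$, then, by Lemma 3, all but a bounded number of blocks are of this kind.

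Let $x_i=\mu_i-m$, $e_t=\tau_{k-t}-m$ for $0\le t\le B$, and $\epsilon=\max_t|e_t|$. By (5),

$$p_i^{k-t}=Z_t\,p_i^k\prod_{s=1}^t(x_i-e_s)^2,\qquad 0<Z_t\le(16/g)^{2t}. \tag{24}$$

We insert (24) into $\sum_ip_i^{k-t}(x_i-e_t)=0$ and expand. With the moments $\nu_s=\sum_ip_i^kx_i^s$, this gives

$$\nu_{2t+1}=\nu_{2t}\Big(e_t+2\sum_{s=1}^te_s\Big)+O(\epsilon^2),\qquad 0\le t\le B. \tag{25}$$

Let $\Xi$ be the set of nonzero values $|x_i|$. It contains $h$ and has at most $d-1$ elements. With $\alpha_\xi=\xi\,(p^k[m+\xi]-p^k[m-\xi])$, we have $\nu_{2t+1}=\sum_{\xi\in\Xi}\alpha_\xi\xi^{2t}$. Inverting a Vandermonde matrix in (25) gives $\alpha_\xi=O(\epsilon)$. By (24), it follows that $S_m(p^{k-t})=O(\epsilon)$ for all $t$.

There is nothing to prove if $\epsilon=0$. Otherwise, it remains to find $\theta,\gamma>0$ such that at most $d$ of the numbers $|e_{t-1}-e_t|$, $1\le t\le B$, are below $\gamma\epsilon$.

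Suppose that this is impossible, and take counterexamples with $\theta,\gamma\to0$. Along a subsequence, the saddle and $d+1$ exceptional positions are fixed, $e_t/\epsilon\to f_t$, and $\alpha_\xi/\epsilon\to\hat\alpha_\xi$. Then $\max_t|f_t|=1$, and $f_{t-1}=f_t$ at $d+1$ positions. Since $\epsilon\to0$ and $\nu_{2t}\to h^{2t}$, (25) yields

$$f_t+2\sum_{s=1}^tf_s=\sum_{\xi\in\Xi}\hat\alpha_\xi\Big(\frac\xi h\Big)^{2t},\qquad\text{hence}\qquad 3f_{t+1}-f_t=\sum_{\xi\ne h}\hat\alpha_\xi\Big(\frac{\xi^2}{h^2}-1\Big)\Big(\frac\xi h\Big)^{2t}.$$

Thus, $f_t$ is a nontrivial linear combination of at most $d-1$ functions, namely $3^{-t}$ and $(\xi/h)^{2t}$ with $\xi\ne h$. If $\xi^2/h^2=1/3$, the corresponding function is replaced by $t\,3^{-t}$. None of the bases is equal to $1$, so $f_{t-1}-f_t$ is again a nontrivial combination of these functions. By Rolle's theorem, it has at most $d-2$ real zeros. This is a contradiction. □

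## B Orbits that stay near a saddle

We use the theorem of Parlett and Kahan [6, Theorem 4.9.1]. In our notation, it states that every orbit of $T$ converges to a vertex or to a saddle.

**Proof of Lemma 9** An orbit that starts in $\Delta$ cannot converge to $q_{ii'}$ if there is an index $l$ with $i<l<i'$, because the positive ratio $p_l^k/p_i^k$ would eventually increase. Hence an orbit that does not converge to $q$ enters a set $U_{ii}$ or a set $U_{i,i+1}$ with $i\ne j$. By continuity, nearby orbits enter the same set. By Lemma 3(ii), the sets of parameters with $\lim_k\tau_k<m$ and with $\lim_k\tau_k>m$ are therefore open. They contain $0$ and $1$, respectively. Since $[0,1]$ is connected, there is $t_*\in(0,1)$ with $p^k(t_*)\to q$.

Near $q$, the map $T$ is smooth. In the coordinates $\psi=\ln(p_{j+1}/p_j)$ and $z=(p_l)_{l\ne j,j+1}$, it reads

$$\psi^+=3\psi+O(\|z\|),\qquad z_l^+=\Big(\frac{h^2}{(\mu_l-m)^2}+O(\|p-q\|)\Big)z_l.$$

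By the choice of $j$, we have $h^2/(\mu_l-m)^2\le e^{-a}$. From now on, constants may depend on the curve and on $\varepsilon$. Along the orbit of $t_*$, it follows that $\|z^k\|\le Ce^{-(a-\varepsilon/2)k}$. Since $\psi_k\to0$, we also have $|\psi_k|\le C\sum_{i\ge k}3^{k-i}\|z^i\|$. Hence

$$\|p^k(t_*)-q\|\le Ce^{-(a-\varepsilon/2)k}.$$

For $d=2$, this means $p^k(t_*)=q$.

The derivative $T'(q)$ has spectral radius $3$. In a suitable norm, $T$ therefore has the Lipschitz constant $e^{b+\varepsilon/2}$ near $q$. It is also smooth at the finitely many points of the orbit outside this neighbourhood. For large $M$, $|t-t_*|\le e^{-(b+\varepsilon)M}$ and $k\le M$, induction gives

$$\|p^k(t)-p^k(t_*)\|\le Ce^{(b+\varepsilon/2)k}|t-t_*|\le Ce^{-b(M-k)-\varepsilon M/2}.$$

The last two estimates imply (23) for large $M$. They also show that $p^M(t)\to q$ uniformly in these $t$, so $v_M\to h\ge g/2$. □
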